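# The Byrd–Omojokun Trust Region Method with Exact Hessians Fails on an Open Set of Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Byrd–Omojokun method for equality constrained optimization is studied in its basic form: exact Hessians of the Lagrangian, unsafeguarded least-squares or Newton multipliers, the $l_2$ merit function with its usual penalty update, and no correction step. For $n$ variables, $2\le m\le n$ constraints and any parameter values, including any finite nonmonotonic memory, it is proved that the method fails on an open set of problems from an open set of starting points. The iterates converge to an infeasible point that is not stationary for the constraint violation. For generic constraints on a ball with $m=n\ge2$, the least-squares version is free of this failure for all objectives if and only if the Jacobian is everywhere nonsingular.

## 1. Introduction

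We study trust region methods for

$$\min f(x)\quad\text{s.t. } c(x)=0,\tag{1.1}$$

with $f:R^n\to R$ and $c:R^n\to R^m$ of class $C^2$ and $m\le n$. Write $g=\nabla f$, and let $A=\nabla c$ be the $n\times m$ matrix of constraint gradients.

Zhu [15] combined least-squares multipliers, a nonsmooth merit function and a nonmonotonic acceptance test. His convergence theorem assumes that $A$ has full rank on a convex compact set containing the iterates. This hypothesis is restrictive, and without it line search methods based on the Newton direction can converge to nonstationary points (Powell [11], Wächter and Biegler [14], Byrd, Marazzi and Nocedal [3]).

A standard remedy is to minimize the linearized constraint violation in a trust region, as in Burke [1] and in the Byrd–Omojokun method [6], [10], [9, Section 18.5]. Robustness under loss of rank is regarded as a main strength of the latter [13]. Indeed, Byrd, Gilbert and Nocedal [2] prove $A(x_k)c(x_k)\to0$ with no rank assumption. Their analysis, like the recent one of Sun and Nocedal [13], assumes bounded model Hessians. However, the exact Hessian contains the multipliers, which can be unbounded where $A$ loses rank.

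It is classical that trust region theory needs some limit on the growth of the model Hessians [12], [4, Section 8.4]. One might still expect exact Hessians to be harmless outside degenerate examples, since for generic $c$ the rank drops only on a set of codimension $n-m+1$. We show that this is false for the method stated in Section 2.

- We give conditions on the derivatives at a single point under which the method converges to an infeasible nonstationary point. The failure persists under all small $C^2$ perturbations of $f$ and $c$ and all small changes of the starting point (Theorem 3.4).
- For each $n\ge m\ge2$, one cubic problem fails in this stable way for all parameter values and initial radii. It has a unique Kuhn–Tucker point, a regular feasible set and no infeasible stationary points (Theorem 3.5).
- For generic constraints on a ball with $m=n\ge2$, and least-squares multipliers, the rank assumption is necessary and sufficient for convergence with every objective (Theorem 4.2).

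An informal calculation shows the mechanism. Minimize $u$ subject to $uy+y^2=0$ and $y+1=0$, starting near the origin with $y>0$. The first multiplier is $1/y$. With penalty parameter $\rho$, the step $(0,-\delta)$ has predicted reduction about $\rho\delta+\delta^2/y$ and actual reduction about $\rho\delta$. The prediction is large, so $\rho$ is not increased. A ratio test with threshold $\mu$ passes only steps with $\delta\lesssim\rho y/\mu$, and if $\rho/\mu$ is small the iterates never cross $y=0$.

This is the mismatch of curvature behind the Maratos effect [8], acting away from the feasible set. When $m<n$, one must also show that the tangential steps steer the iterates into the thin singular set. The mechanism differs from that of Leyffer's example [7], in which the radius collapses because it is tied to the infeasibility.

Section 2 states the algorithm. Section 3 proves the failure theorems. Section 4 shows that two devices of [15] each exclude the failure, and proves the necessity of the rank assumption.

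## 2. Algorithm

Norms are Euclidean, $A^+$ is the pseudoinverse, and a subscript $k$ means evaluation at $x_k$. The columns of $Z_k$ are an orthonormal basis of the null space $N(A_k^T)$. A point is *stationary for the constraint violation* if $A(x)c(x)=0$. Put

$$W_k=\nabla^2f(x_k)-\sum_i(\lambda_k)_i\nabla^2c_i(x_k),\qquad q_k(s)=g_k^Ts+\tfrac12s^TW_ks .$$

We take $\lambda_0=A_0^+g_0$, followed by either the least-squares or the Newton estimate:

$$\lambda_{k+1}=A_{k+1}^+g_{k+1}\qquad\text{or}\qquad\lambda_{k+1}=A_k^+(g_k+W_ks_k),\tag{2.1}$$

where $s_k=x_{k+1}-x_k$.

Given a radius $\Delta$ and a constant $\zeta\in(0,1)$, the normal step $v\in R(A_k)$ approximately minimizes $\|c_k+A_k^Tv\|$ subject to $\|v\|\le\zeta\Delta$. The tangential step $h\in N(A_k^T)$ then approximately minimizes $q_k(v+h)$ subject to $\|v+h\|\le\Delta$. The trial step is $s=v+h$. For a fixed $\gamma\in(0,1]$, and with $r=Z_k^T(g_k+W_kv)$, we require only

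$$\|c_k\|^2-\|c_k+A_k^Tv\|^2\ge\gamma\|A_kc_k\|\min\Big\{\Delta,\frac{\|A_kc_k\|}{\|A_k\|^2}\Big\},\tag{2.2}$$

$$q_k(v)-q_k(v+h)\ge\gamma\|r\|\min\Big\{\Delta,\frac{\|r\|}{\|Z_k^TW_kZ_k\|}\Big\},\tag{2.3}$$

$$\Big\|\frac v{\|v\|}+\frac{A_kc_k}{\|A_kc_k\|}\Big\|\le\frac{2\|A_k\|^2\|v\|}{\|A_kc_k\|}.\tag{2.4}$$

If $A_kc_k=0$, then (2.2) and (2.4) are replaced by $v=0$.

Exact solutions, dogleg steps and truncated conjugate gradient steps all qualify. Conditions (2.2) and (2.3) are the usual Cauchy decrease bounds [4]. Condition (2.4) is trivial if $\|v\|\ge\|A_kc_k\|/\|A_k\|^2$. A shorter dogleg or conjugate gradient step is a positive multiple of $-A_kc_k$. A shorter exact solution is a positive multiple of $-(A_kc_k+A_kA_k^Tv)$, which also gives (2.4).

The merit function is $\phi(x,\rho)=f(x)+\rho\|c(x)\|$. Define

$$\mathrm{vpred}=\|c_k\|-\|c_k+A_k^Tv\|,\qquad \mathrm{pred}=-q_k(s)+\rho\,\mathrm{vpred},$$

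$$\mathrm{ared}=\phi(x_k,\rho)-\phi(x_k+s,\rho).$$

Following [5] and [15], fix an integer $M\ge0$. Let $R_k$ be the largest of $\phi(x_k,\rho)$ and the values $\phi(x_{k-j},\rho_{k-j})$, $1\le j\le\min\{k,M\}$. The usual monotonic method has $M=0$.

**Algorithm BO.** Given $0<\mu\le\eta<1$, $0<\nu<1$, $0<r_0\le r_1<1\le r_2$ and $\Delta_{\max}>0$.

Step 0. Choose $x_0$, $\rho=\rho_{\rm in}>0$ and $\Delta=\Delta_{\rm in}\in(0,\Delta_{\max}]$. Set $k=0$.

Step 1. Stop if $A_kc_k=0$ and $Z_k^Tg_k=0$. Otherwise form $\lambda_k$ and $W_k$.

Step 2. Compute a trial step $s$.

Step 3. Leave $\rho$ unchanged if

$$\mathrm{pred}\ge\nu\rho\,\mathrm{vpred}.\tag{2.5}$$

Otherwise increase $\rho$ so that (2.5) holds.

Step 4. If

$$R_k-\phi(x_k+s,\rho)\ge\mu\,\mathrm{pred},\tag{2.6}$$

go to Step 5. Otherwise choose a new radius in $[r_0\Delta,r_1\Delta]$ and go to Step 2.

Step 5. Set $x_{k+1}=x_k+s$, $\rho_k=\rho$ and $\Delta_k=\Delta$. Choose a new radius $\Delta\le\Delta_{\max}$ in $[r_0\Delta_k,r_2\Delta_k]$, with $\Delta\ge\Delta_k$ if $\mathrm{ared}\ge\eta\,\mathrm{pred}$. Increase $k$ and go to Step 1.

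Each iteration ends after finitely many trials. Indeed, for fixed $k$ and $\Delta\to0$ we have $\mathrm{ared}-\mathrm{pred}=O(\rho\Delta^2)$, while pred is at least a positive multiple of $\rho\Delta$. The last bound follows from (2.2) and (2.5) if $A_kc_k\ne0$. Otherwise $\rho$ stays fixed and it follows from (2.3).

A *run* is any sequence generated with any admissible choices.

## 3. Failure of Global Convergence

Let $\Omega$ be a convex compact set with interior point $\bar x$, and put $\bar A=A(\bar x)$. Suppose that $\bar A$ has rank $m-1$ and $\bar Ac(\bar x)\ne0$. Let $P$ be the orthogonal projector onto $N(\bar A^T)$. For $w\ne0$ with $\bar Aw=0$, define

$$d=-\frac{\bar Ac(\bar x)}{\|\bar Ac(\bar x)\|},\qquad Q=\sum_iw_i\nabla^2c_i(\bar x),\qquad T=\{h\in N(\bar A^T):h^TQd=0\}.$$

**Assumption H1.** The sign of $w$ can be chosen so that

$$PQd\ne0,\qquad\omega:=d^TQd>0,\qquad Q\text{ is negative definite on }T.$$

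We then call $\bar x$ a *trap point* of $c$. Put $\beta=\|PQd\|$ and $e=-PQd/\beta$. Then $e^Td=0$, and $N(\bar A^T)$ is the orthogonal sum of $\mathrm{span}\{e\}$ and $T$.

Let $P_T=P-ee^T$ and $S=-P_TQP_T$. Scale $w$ so that the smallest eigenvalue of $S$ on $T$ is 1, and call the largest $\chi$. If $m=n$, then $T=\{0\}$ and we put $\chi=1$. Set

$$\theta=\frac{\gamma^2}{1000\chi^3(M+1)}.$$

**Assumption H2.** $g(\bar x)=Ke$, where

$$\frac{K\omega}{\beta}\ge\frac{8(2M+1)}{\theta}\cdot\frac{\rho_{\rm in}\|\bar A\|}{\mu}.\tag{3.1}$$

The next assumption is used only to allow large initial radii.

**Assumption H3.** $Q$ is positive definite on $T^\perp$, and $\Omega$ contains the ball of radius $\Delta_{\max}+1$ about $\bar x$.

**Conventions.** Assume H1 and H2. We choose a small $\kappa>0$, and then a small $\varepsilon>0$ depending on $\kappa$. In the lemmas and the proof of Theorem 3.4, $f$ and $c$ denote any functions within $\varepsilon$ of the given ones in $C^2(\Omega)$. The quantities defined above keep their unperturbed values.

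Constants in $O(\cdot)$ may depend on the unperturbed problem and the parameters of the algorithm. They do not depend on $\kappa$, $\varepsilon$, the perturbation or the iterate. A term $o(1)$ tends to zero uniformly as $\varepsilon\to0$, so it may be absorbed in $O(\kappa^2)$. The lemmas hold when $\kappa$, and then $\varepsilon$, are small enough.

Choose $E$ so that $[w,E]$ is a nonsingular $m\times m$ matrix. Near $\bar x$, the matrix $A(x)E$ has full column rank. Let $P(x)$ be the projector onto the orthogonal complement of its range, and put

$$a(x)=P(x)A(x)w.$$

Then $A(x)$ has full rank exactly when $a(x)\neq0$. In that case the projector onto $N(A(x)^T)$ is

$$ZZ^T=P(x)-aa^T/\|a\|^2.$$

The map $a$ is $C^1$. Since $\bar Aw=0$, for $x-\bar x=o(1)$ we have

$$P(x)=P+o(1),\qquad A(x)w=o(1),\qquad a'(x)=PQ+o(1).\tag{3.2}$$

Let $\ell=e+S^+Qe$. Then $\ell-e\in T$, $\ell^TQd=-\beta$, and $\ell^TQh=0$ for $h\in T$. Define

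$$\xi(x)=\ell^Ta(x),\qquad z(x)=P_Ta(x),\qquad |z|=(z^TS^+z)^{1/2}.$$

Note that $|z|\le\|z\|\le\sqrt\chi\,|z|$ on $T$. We shall confine the iterates to the open set

$$U=\Big\{x:\ |z(x)|<\kappa\xi(x),\quad\|x-\bar x\|+\frac{4\xi(x)}{\gamma\beta}<\varepsilon\Big\}.$$

On $U$ we have $0<\xi=o(1)$. Call a multiplier $\lambda=\sigma w+E\lambda'$ *adapted* to $x\in U$ if

$$\Lambda:=\sigma\xi/K\in[1-\theta,1+\theta],\qquad\|\lambda'\|\le\kappa^2/\xi .$$

The corresponding Hessian of the Lagrangian then satisfies

$$W=-\frac K\xi\big(\Lambda Q+O(\kappa^2)\big).\tag{3.3}$$

**Lemma 3.1.** *Let $x\in U$. Then $A(x)$ has full rank, $ZZ^T=P_T+O(\kappa)$, and*

$$\xi\,e^Th=-z^Th+O(\kappa^2\xi\|h\|)\qquad\text{for }h\in N(A(x)^T).\tag{3.4}$$

*If $b=O(1)$ and $A(x)^+b=\sigma w+E\lambda'$, then*

$$\sigma\xi=e^Tb+O(\kappa),\qquad\xi\|\lambda'\|=o(1).\tag{3.5}$$

*In particular, the least-squares multiplier is adapted to $x$.*

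*Proof.* From $a=P(x)a$ we obtain

$$a=(e^Ta)e+z+o(\|a\|).$$

Also $e^Ta=\xi+O(\|z\|)=\xi(1+O(\kappa))$. Hence $a=\xi(e+O(\kappa))\ne0$, which gives the first two claims. Inserting the displayed expansion in $a^Th=0$ gives (3.4).

The least-squares solution is

$$\sigma=a^Tb/\|a\|^2,\qquad\lambda'=(AE)^+(b-\sigma Aw).$$

Together with (3.2), this gives (3.5). Finally take $b=g=Ke+o(1)$. ∎

For a trial step, write $\delta=\|v\|$. Call the trial *short* if $\delta\le\kappa^2$.

**Lemma 3.2.** *Let $x\in U$, let $\lambda$ be adapted to $x$, and let $\rho=\rho_{\rm in}$. Every short trial satisfies* (2.5) *and*

$$\Delta\le2\delta/\gamma,\qquad v=\delta\big(d+O(\kappa^2)\big),\tag{3.6}$$

$$\mathrm{pred}\ge\frac{K\omega\delta^2}{4\xi},\qquad|\mathrm{ared}|\le2\rho_{\rm in}\|\bar A\|\delta.\tag{3.7}$$

*Under* H3, *every other trial satisfies* (2.5) *and*

$$\mu\,\mathrm{pred}>\max_\Omega\phi(\cdot,\rho_{\rm in})-\min_\Omega\phi(\cdot,\rho_{\rm in}).\tag{3.8}$$

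*Proof.* The left side of (2.2) is at most $2\|Ac\|\delta$, and $\|Ac\|/\|A\|^2$ is bounded away from zero. For a short trial, the minimum in (2.2) is therefore $\Delta$, and $\Delta\le2\delta/\gamma$. The formula for $v$ follows from (2.4).

Again by (2.2), $\mathrm{vpred}\ge\gamma\|Ac\|\delta/(2\|c\|)$. On the other hand, $g^Tv=O(\kappa^2\delta)$ because $e^Td=0$. Thus (2.3) and (3.3) give

$$q(s)\le q(v)\le(1-\nu)\rho_{\rm in}\,\mathrm{vpred}-\frac{K\omega\delta^2}{4\xi}.$$

This proves (2.5) and the bound on pred.

By (3.4) and (3.6), $e^Ts=O(\kappa\delta)$, so $f(x+s)-f(x)=O(\kappa\delta)$. Also

$$\|c(x+s)-c(x)\|\le\|A\|\delta+O(\delta^2).$$

These estimates prove the bound on ared.

Now assume H3 and $\delta>\kappa^2$. Since $Z^Tv=0$, Lemma 3.1 gives $P_Tv=O(\kappa\delta)$. By H3 and (3.3), there is a constant $C>0$ with

$$q(s)\le q(v)\le O(1)-C\kappa^4/\xi .$$

The right side tends to $-\infty$ as $\varepsilon\to0$, which proves (2.5) and (3.8). ∎

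The normal step decreases $\xi$, which tightens the condition $|z|<\kappa\xi$. The next lemma shows that the tangential step compensates for this.

**Lemma 3.3.** *Let $x\in U$ and let $\lambda$ be adapted to $x$. Suppose that a trial step satisfies $t:=\beta\delta/\xi\le\theta$. Then $x_+=x+s$ lies in $U$, both estimates* (2.1) *are adapted to $x_+$, and $\xi_+=\xi(x_+)$ satisfies*

$$\xi_+\ge(1-2\theta)\xi,\qquad\|s\|\le\frac{4(\xi-\xi_+)}{\gamma\beta}.\tag{3.9}$$

*Proof.* We have $\delta=O(\xi)=o(1)$, so the trial is short. Put $z_+=z(x_+)$. By (3.2), (3.6) and $h=P_Th+O(\kappa\|h\|)$,

$$\xi_+=\xi-\beta\delta+O(\kappa\delta),\qquad z_+=z-Sh+O(\kappa\|h\|+\kappa^2\delta).\tag{3.10}$$

Hence $\beta\delta/2\le\xi-\xi_+\le2\beta\delta$. This proves (3.9), and with it the second inequality defining $U$.

To obtain $x_+\in U$, it remains to show $|z_+|<\kappa\xi_+$. This is immediate if $m=n$, where $h=0$ and $z=z_+=0$. Suppose that $m<n$, and put

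$$\alpha=\kappa\xi,\qquad p=-\frac\xi KZZ^T(g+Wv),\qquad H=\frac\xi KZZ^TWZZ^T .$$

For $h'\in N(A^T)$ we have $h'^TQd=-\beta e^Th'+o(\|h'\|)$. By (3.3), (3.6) and (3.4),

$$p^Th'=-(1+\Lambda t)\xi e^Th'+O(\kappa^2\xi\|h'\|)=(1+\Lambda t)z^Th'+O(\kappa^2\xi\|h'\|).$$

Using $ZZ^T=P_T+O(\kappa)$, we obtain

$$p=(1+\Lambda t)z+O(\kappa\alpha),\qquad H=\Lambda S+O(\kappa).\tag{3.11}$$

Consequently

$$\|p-z\|\le2\theta\sqrt\chi\,\alpha,\qquad\|p\|\le2\sqrt\chi\,\alpha,\qquad\|H-S\|\le2\chi\theta,$$

and the eigenvalues of $H$ on $N(A^T)$ lie in $[\frac12,2\chi]$.

Let $\psi=\min\{\delta,\|p\|/(2\chi)\}$, so that $\psi\le\alpha$. Multiplying (2.3) by $\xi/K$ gives

$$p^Th-\tfrac12h^THh\ge\gamma\|p\|\psi .$$

It follows that $\|h\|\le4\|p\|\le8\sqrt\chi\,\alpha$. Since also $\|h\|\le2\delta/\gamma$, we have $\|h\|\le8\chi\psi/\gamma$. Therefore

$$\begin{aligned}|z-Sh|^2&=|z|^2-2\big(p^Th-\tfrac12h^THh\big)+2(p-z)^Th+h^T(S-H)h\\&\le|z|^2-2\gamma\|p\|\psi+160\chi^{5/2}\theta\alpha\psi/\gamma\\&\le|z|^2-\gamma\psi\,(2|z|-\alpha/6).\end{aligned}\tag{3.12}$$

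The last line uses $\|p\|\ge|z|-2\theta\sqrt\chi\,\alpha$ and the value of $\theta$.

By (3.10),

$$\kappa\xi_+-|z_+|\ge\alpha-|z-Sh|-J,\qquad J=2\kappa\beta\delta+O(\kappa\|h\|+\kappa^2\delta).$$

We have both $J=O(\kappa\delta)$ and $J\le2\theta\alpha+O(\kappa\alpha)\le3\theta\alpha$.

If $|z|\le\alpha/2$, then (3.12) gives $|z-Sh|^2\le5\alpha^2/12$. Hence $\alpha-|z-Sh|\ge\alpha/3>J$.

If $\alpha/2<|z|<\alpha$, then $\|p\|\ge\alpha/3$, and (3.12) gives $|z-Sh|^2\le\alpha^2-\frac56\gamma\psi\alpha$. Hence

$$\alpha-|z-Sh|\ge\frac{\gamma\psi}3\ge\min\Big\{\frac{\gamma\delta}3,\frac{\gamma\alpha}{18\chi}\Big\}>J .$$

In both cases $x_+\in U$.

The least-squares estimate is adapted to $x_+$ by Lemma 3.1. For the Newton estimate, apply (3.5) at $x$ with $b=g+Ws$. By (3.3), (3.6) and $\|h\|=O(\kappa\xi)$, we have $b=O(1)$ and $e^Tb=K(1+\Lambda t)+O(\kappa)$. Also $\xi_+/\xi=1-t+O(\kappa)$. The new value of $\Lambda$ is thus

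$$\Lambda_+=1+t(\Lambda-1)-\Lambda t^2+O(\kappa),$$

and $|\Lambda_+-1|\le3\theta^2+O(\kappa)\le\theta$. The bound on $\lambda'$ follows from (3.5) and $\xi_+\le\xi$. ∎

**Theorem 3.4.** *Under* H1 *and* H2 *there are a neighborhood $\mathcal P$ of the given problem in $C^2(\Omega)$, an open ball $X$ and a number $\Delta_*>0$ with the following property. For every problem in $\mathcal P$, every $x_0\in X$ and every $\Delta_{\rm in}\le\Delta_*$, each run of Algorithm BO satisfies:*

(a) *the run is infinite, its trial points lie in $\Omega$, and $\rho$ never changes;*

(b) *every $A_k$ has full rank and every $Z_k^TW_kZ_k$ is positive definite;*

(c) *$x_k$ converges to a point at which $g$ and $Ac$ are linearly independent.*

*Thus the limit is infeasible, and is stationary neither for the constraint violation nor for any $\phi(\cdot,\rho)$. Under* H3 *one can take $\Delta_*=\Delta_{\max}$.*

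*Proof.* For the unperturbed problem, $\xi$ and $z$ vanish at $\bar x$. Their derivatives along $-d$ are $\beta$ and $0$. So $U$ contains a point of the ray from $\bar x$ in the direction $-d$, and hence the closure of an open ball $X$. The inequalities defining $U$ are strict. Therefore $X\subset U$ for all problems in a small enough neighborhood $\mathcal P$, which we take to have radius at most $\varepsilon$.

Let $\Delta_*=\kappa^2$, or $\Delta_*=\Delta_{\max}$ under H3. Let $\delta_k$ be the length of the accepted normal step. We prove by induction that

$$x_k\in U,\qquad\lambda_k\text{ is adapted to }x_k,\qquad\rho_k=\rho_{\rm in},\qquad t_k:=\beta\delta_k/\xi_k\le\theta .$$

Assume this for all earlier indices. The first two claims follow from Lemma 3.1 if $k=0$, and from Lemma 3.3 otherwise.

If $\Delta_*=\kappa^2$, all trials at $x_k$ are short. This is clear for $k=0$. For $k\ge1$, their radii are at most $2r_2\delta_{k-1}/\gamma=o(1)$. Under H3, trials that are not short leave $\rho$ unchanged and are rejected, by (3.8). In both cases Lemma 3.2 shows that $\rho_k=\rho_{\rm in}$ and that the accepted trial is short.

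For $1\le j\le\min\{k,M\}$, (3.9) gives

$$\delta_{k-j}\le\theta\xi_{k-j}/\beta\le\theta(1-2\theta)^{-M}\xi_k/\beta\le2\theta\xi_k/\beta .$$

The left side of (2.6) is a sum of the actual reductions of the current step and at most $M$ preceding steps. By (3.7),

$$\frac{\mu K\omega\delta_k^2}{4\xi_k}\le2\rho_{\rm in}\|\bar A\|\Big(\delta_k+\frac{2M\theta\xi_k}\beta\Big).$$

With (3.1), this yields

$$(2M+1)t_k^2/\theta\le t_k+2M\theta .$$

Hence $t_k\le\theta$, and the induction is complete.

Since $Ac\ne0$ on $U$, the run never stops, and (a) follows. Part (b) follows from Lemma 3.1 and (3.3). Summing (3.9) gives $\sum\|s_k\|<\infty$, so $x_k$ converges to a point within $\varepsilon$ of $\bar x$. There $g=Ke+o(1)$ and $Ac=\bar Ac(\bar x)+o(1)$. The two leading terms are nonzero and orthogonal, which proves (c). ∎

At any trap point, H2 holds for the linear objective $Ke^Tx$ with $K$ large. The next result needs no such scaling. Write $x=(u,y,x',x'')$ with $u,y\in R$, $x'\in R^{n-m}$ and $x''\in R^{m-2}$, and consider

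$$\begin{aligned}\min\ u\quad\text{s.t. }\ &c_1=\tfrac13u^3+\tfrac12u^2+(1+u)y^2-\tfrac12\|x'\|^2+\tfrac12\|x''\|^2=0,\\&c_2=y+1=0,\qquad(c_3,\dots,c_m)=x''=0 .\end{aligned}\tag{3.13}$$

**Theorem 3.5.** *Let $n\ge m\ge2$. Problem* (3.13) *has exactly one Kuhn–Tucker point, which is its global minimizer.*

*Fix any parameters of Algorithm BO, including $\rho_{\rm in}$, $\gamma$ and $M$. Let $\Omega$ be a closed ball about the origin of radius at least $\Delta_{\max}+3$. There are a $C^2(\Omega)$ neighborhood $\mathcal P$ of* (3.13) *and an open ball $X$ such that, for every problem in $\mathcal P$:*

(i) *$\Omega$ contains a Kuhn–Tucker point satisfying the second order sufficient condition;*

(ii) *every point of $\Omega$ with $Ac=0$ is feasible, and $A$ has full rank there;*

(iii) *every run from $X$, with any $\Delta_{\rm in}\le\Delta_{\max}$, has properties* (a)–(c) *of Theorem* 3.4.

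*Proof.* The feasible set of (3.13) is given by $y=-1$, $x''=0$ and

$$F(u):=\tfrac13u^3+\tfrac12u^2+u+1=\tfrac12\|x'\|^2,$$

where $F'>0$. At a Kuhn–Tucker point the first multiplier is $1/F'(u)$, which forces $x'=0$. Hence $u$ is the zero of $F$, which lies in $(-2,-1)$. This point is the global minimizer, and its reduced Hessian is $I/F'(u)$.

The matrix $A$ loses rank exactly when

$$u^2+u+y^2=0,\qquad x'=0 .\tag{3.14}$$

At such a point, $-1\le u\le0$, $|y|\le\frac12$ and $c_1\ge0$. Suppose that also $Ac=0$. Then $(c_1+1)x''=0$, so $x''=0$ and $c_1\le\frac16+\frac14$. The $y$ component of $Ac$ is then

$$2(1+u)yc_1+y+1\ge\tfrac12-\tfrac5{12}>0,$$

a contradiction.

Thus the sum of $\|Ac\|$ and the smallest singular value of $A$ has a positive minimum on $\Omega$. This persists under small perturbations and gives (ii). The implicit function theorem gives (i).

Now take $\bar x=(u,y,0,0)$ satisfying (3.14), with $y>0$ small and $u$ near $0$. Choose $w=(1,-2(1+u)y,0,\dots,0)^T$. Then

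$$Q=\mathrm{diag}\left(\begin{pmatrix}1+2u&2y\\2y&2+2u\end{pmatrix},\,-I_{n-m},\,I_{m-2}\right).$$

The vectors $e$ and $-d$ are the unit vectors of the $u$ and $y$ axes, and $T$ is the $x'$ space. Moreover,

$$\chi=1,\qquad K=1,\qquad\omega=2+2u,\qquad\beta=2y .$$

Assumptions H1 and H3 hold for small $y$. As $y\downarrow0$, we have $\|\bar A\|\to1$ and $K\omega/\beta\to\infty$, so H2 holds as well. Theorem 3.4 gives (iii). ∎

Assumptions H1–H3 involve derivatives only up to order two at $\bar x$. They therefore remain true when the data are replaced by their quadratic Taylor polynomials. In particular, failure has positive probability when a problem with quadratic data and a starting point are drawn from an everywhere positive joint density.

## 4. Global Convergence and the Rank Assumption

The failure requires negative model curvature that is unbounded relative to $\rho$. The following theorem makes this precise. Its proof adapts the scaled merit function argument of [2].

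**Theorem 4.1.** *Consider an infinite run of Algorithm BO whose iterates and trial points lie in a convex compact set $\Omega$. Allow arbitrary symmetric matrices $W_k$ and additional increases of $\rho$ in Step* 1. *If there is a constant $b$ such that every trial satisfies*

$$s^TW_ks\ge-b\rho\|s\|^2,\tag{4.1}$$

*then $\liminf_{k\to\infty}\|A_kc_k\|=0$.*

*Proof.* Suppose that $\|A_kc_k\|$ is bounded away from zero for large $k$. By (2.2), (2.5) and $\Delta\le\Delta_{\max}$, there is $C_1>0$ such that $\mathrm{pred}\ge C_1\rho\Delta$ in all trials at those iterations. Taylor's theorem, (4.1) and $\rho\ge\rho_{\rm in}$ give

$$\mathrm{ared}\ge\mathrm{pred}-C_2\rho\Delta^2$$

for some $C_2>0$. A trial with $\Delta\le(1-\eta)C_1/C_2$ is therefore accepted, and the radius is not reduced. Hence $\Delta_k\ge\underline\Delta>0$ for all $k$.

Adding a constant, we may assume $f\ge0$ on $\Omega$. Put $\Phi_k=f_k/\rho_k+\|c_k\|\ge0$. Since $\rho_k$ is nondecreasing, (2.6) gives, for large $k$,

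$$\Phi_{k+1}\le\frac{\phi(x_{k+1},\rho_k)}{\rho_k}\le\max_{0\le j\le M}\Phi_{k-j}-\mu C_1\underline\Delta .$$

The maximum falls by a fixed amount every $M+1$ iterations, which is impossible. ∎

Two devices of [15] each imply (4.1) with no rank assumption. One is the penalty rule $\rho\ge\|\lambda_k\|_\infty+\tau$ with $\tau>0$, under which exact Hessians satisfy $\|W_k\|=O(\rho)$. The other is the two-sided projected model $W_k=Z_kB_kZ_k^T$, provided $B_k$ is positive semidefinite. For the unmodified method we have the following dichotomy.

**Theorem 4.2.** *Let $m=n\ge2$ and let $\Omega$ be a closed ball. Use least-squares multipliers and fix the parameters of Algorithm BO, leaving $x_0$ and $\Delta_{\rm in}$ free. There is an open dense set $\mathcal G\subset C^2(\Omega,R^n)$ such that, for $c\in\mathcal G$, the following are equivalent:*

(i) *$A(x)$ is nonsingular for every $x\in\Omega$;*

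(ii) *for every $f\in C^2(\Omega)$, every infinite run with iterates and trial points in $\Omega$ satisfies $\liminf\|A_kc_k\|=0$.*

*If* (i) *fails, then* (ii) *fails on an open set of objectives containing a linear function, from an open set of starting points, for all small $\Delta_{\rm in}$.*

*Proof.* Let $\mathcal G$ consist of the maps that either satisfy (i) or have a trap point in the interior of $\Omega$. Under (i), the matrices $W_k$ are bounded and Theorem 4.1 gives (ii). At a trap point, Theorem 3.4 applies to $f=Ke^Tx$ with $K$ large. It remains to show that $\mathcal G$ is open and dense.

For $m=n$, a point is a trap point exactly when

$$\mathrm{rank}\,A=n-1,\qquad Ac\ne0,\qquad PQd\ne0,\qquad d^TQd\ne0.\tag{4.2}$$

Condition (i) is open. At a trap point, $\xi=e^Ta$ changes sign along the direction $d$. So for each nearby map, $\xi$ vanishes at a nearby point. The vector $a(x)$ lies in the range of $P(x)$, a line close to $\mathrm{span}\{e\}$. Hence $a=0$ at that point, and the rank there is $n-1$. The other conditions in (4.2) persist by continuity. Thus $\mathcal G$ is open.

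Suppose that $A$ is singular somewhere in $\Omega$, and choose a nearby interior point $\bar x$. Adding a small polynomial map of degree two changes $A(\bar x)$, $c(\bar x)$ and the matrices $\nabla^2c_i(\bar x)$ independently. First make the rank exactly $n-1$. Next make $Ac\ne0$, which is possible because $n\ge2$. Finally adjust $Q$ to obtain the last two conditions in (4.2). Thus $\mathcal G$ is dense. ∎

**Remark.** A short exact, dogleg or conjugate gradient normal step has length $\zeta\Delta$. For small $\Delta_{\rm in}$, the failure therefore persists if a second order correction is tried only when $\|v\|<\zeta\Delta$. The failure theorems do not cover a correction at every trial, as in [15], or methods with an augmented Lagrangian merit function. We have not optimized the constant in (3.1) or estimated the size of $X$.

The results show that the boundedness assumption in the convergence theory of the Byrd–Omojokun method cannot be replaced by genericity of the problem, by regularity of the feasible set, or by positive definiteness of the reduced Hessians. A finite nonmonotonic memory does not remove the failure, while keeping the penalty parameter above the multipliers does.
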